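\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\EL}{\mathcal{E}_L}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\ft}{\mathsf{T}}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Null}{Null}

\begin{document}
\title[Rayleigh quotient iteration and the projected residual]{Rayleigh quotient iteration, cubic convergence, and the projected residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
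We give a short proof of Nguyen's convergence theorem for the generalized Rayleigh quotient iteration (RQI). The theorem asserts quadratic convergence, gives a criterion for cubic convergence, and shows that a Chebyshev correction always yields cubic convergence, for arbitrary constraints, projections and retractions. We bound the error of the new iterate by its residual, projected with the projection of the \emph{old} iterate. The three assertions then follow from Taylor's formula. The argument takes place in the ambient vector space. It uses no change of coordinates, inverts no nonlinear map, and computes no derivative of the projection or of the iteration. We also show that the criterion is necessary for a cubic one-step error estimate.
\end{abstract}

\maketitle

\section{Introduction}
Let $\EE$ and $\EL$ be Euclidean spaces, and consider the system
\begin{equation}\label{eq:system}
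L(X,\lambda)=0,\qquad C(X)=0,
\end{equation}
where $L:\EE\times\EL\to\EE$ and $C:\EE\to\EL$. Linear, nonlinear and tensor eigenvalue problems have this form, with $C$ a normalization. So do the Lagrange equations of constrained optimization. Nguyen \cite{Nguyen} extended the Rayleigh quotient iteration (RQI) to all such systems. One step estimates the multiplier by a function $\lambda=\cR(X)$, solves a linear equation for an increment tangent to the constraint, and returns to the feasible set by a retraction. Our purpose is to give a simpler proof of the convergence theorem for this method \cite[Theorems 4.1 and 4.2]{Nguyen}. We first describe it in two claims.

\subsection{The iteration and its quadratic convergence}\label{subsec:setup}
Let $\cM=\{X\mid C(X)=0\}$ and assume $C'(X)$ is onto for $X\in\cM$. The tangent space $T_X=\Null C'(X)$ has dimension $d=\dim\EE-\dim\EL$. Let $F$ map $\cM$ to a Euclidean space $W$. For $X\in\cM$, let $\Pi(X)$ be a projection on $W$ of rank $d$, not necessarily orthogonal, with range $W_X$. For the system \eqref{eq:system} one takes $W=\EE$ and $F(X)=L(X,\cR(X))$.

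Whenever $\Pi(X)F'(X):T_X\to W_X$ is bijective, define $F^\natural(X):W\to T_X$ by
\begin{equation}\label{eq:natural}
\Pi(X)F'(X)F^\natural(X)=\Pi(X).
\end{equation}
A point $X_*\in\cM$ is a \emph{nondegenerate solution} if $F(X_*)=0$ and $F^\natural(X_*)$ exists. Given a retraction $\rr$ (Definition \ref{def:retraction}), the \emph{Newton step} is
\begin{equation}\label{eq:newton}
X^N=\rr(X,\eta),\qquad \eta=-F^\natural(X)F(X).
\end{equation}

\begin{claim}\label{claim:quadratic}
The iteration $X\mapsto X^N$ is well defined near a nondegenerate solution $X_*$ and converges to it quadratically.
\end{claim}

\subsection{The cubic criterion and the Chebyshev correction}
Write $\rr_{vv}$ for the Hessian of $\rr(X,v)$ in $v$, and set
\begin{equation}\label{eq:G}
G(X;v^{[2]})=F^{(2)}(X;v^{[2]})+F'(X)\rr_{vv}(X,0;v^{[2]}).
\end{equation}
With $\eta$ as above, the \emph{Rayleigh--Chebyshev step} is
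\begin{equation}\label{eq:cheb}
X^{RC}=\rr(X,\eta-\tfrac12\tau),\qquad \tau=F^\natural(X)G(X;\eta^{[2]}).
\end{equation}

\begin{claim}\label{claim:cubic}
Near a nondegenerate solution $X_*$, the iteration $X\mapsto X^{RC}$ converges cubically. So does $X\mapsto X^N$ if $\Pi(X_*)G(X_*;u^{[2]})=0$ for all $u\in T_{X_*}$.
\end{claim}

The proof in \cite{Nguyen} moves the iteration to a fixed tangent space and computes the Hessian of the retraction induced there. It then constructs an implicit function that substitutes for an inverse of $F$, and differentiates it twice. Terms containing $\Pi'$ and $\Pi^{(2)}$ appear, and each has to be shown to vanish or to be of higher order. We replace all of these steps by the inequality
\begin{equation}\label{eq:key}
|Y-X_*|\le c\,|\Pi(X)F(Y)|\qquad\text{for }X,Y\in\cM\text{ near }X_*,
\end{equation}
which holds because injectivity of a matrix is an open condition. We apply it with $X$ the old iterate and $Y$ the new one. The factor $\Pi(X)$ is then constant during the step, and the equations defining $\eta$ and $\tau$ say that the leading Taylor terms of $\Pi(X)F(Y)$ cancel.

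The ideas behind \eqref{eq:key} are classical. Reading the order of convergence from a residual is the method of Dembo, Eisenstat and Steihaug \cite{DES}. For residual bounds on Riemannian manifolds see \cite[Section 7.4]{AMS} and the proof of \cite[Lemma 6]{BFF}. Freezing a left factor at the old iterate is familiar from Deuflhard's natural level functions \cite{Deuflhard}, and bordering a Jacobian by $C'$ is standard in multiplier methods \cite{Tapia}. That $G$ is the second derivative of $F$ along the retraction is observed in \cite[proof of Proposition 2.2]{Nguyen}. Our contribution is to show that these facts suffice for the whole theorem.

Versions of Claim \ref{claim:quadratic} on abstract manifolds are well known, see \cite{Adler} for Newton's method with a retraction. There are proofs by geodesics and curvature estimates \cite{Smith}, and by coordinates \cite{AMS,Manton}. Superlinear convergence is obtained through inverse retractions and parallel transport in \cite{BFF}, and for maps into vector bundles in \cite{WS}. Third-order methods based on the exponential map are studied in \cite{Castro}. For Claim \ref{claim:cubic} with a general projection and retraction, the only earlier proof we know is that of \cite{Nguyen}.

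\subsection{Conventions and outline}
All spaces are finite dimensional, and complex spaces are regarded as real ones. As in \cite{Nguyen}, $v^{[2]}$ means that both arguments of a bilinear map equal $v$. \emph{Smooth} means of class $C^3$. A smooth map on $\cM\subset\EE$, or on $T\cM=\{(X,v)\mid X\in\cM,\ v\in T_X\}\subset\EE^2$, is locally the restriction of a smooth map on the ambient space. This agrees with the definition by parametrizations, since a submanifold is locally a graph. We fix such extensions near $X_*$ and $(X_*,0)$. Every $O(\cdot)$ is uniform for $X\in\cM$ near $X_*$ and small $v\in T_X$.

Section \ref{sec:retraction} records Taylor's formula and Section \ref{sec:residual} proves \eqref{eq:key}. The convergence theorem and its form for the system \eqref{eq:system} are in Section \ref{sec:main}. Section \ref{sec:applications} gives a converse and an example, which the main proof does not use.

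\section{Retractions and Taylor's formula}\label{sec:retraction}
\begin{definition}\label{def:retraction}
A \emph{retraction} around $X_*$ is a smooth map $\rr$ from a neighborhood of $(X_*,0)$ in $T\cM$ to $\cM$ such that $\rr(X,0)=X$ and $\rr_v(X,0)v=v$ for $v\in T_X$.
\end{definition}

For $v\in T_X$, put $f(t)=F(\rr(X,tv))$. The chain rule gives
\begin{equation}\label{eq:curve}
\dot f(0)=F'(X)v,\qquad \ddot f(0)=G(X;v^{[2]}).
\end{equation}
In particular, neither quantity depends on the extensions. The derivatives of $F\circ\rr$ up to order three are bounded near $(X_*,0)$, so $f^{(k)}(t)=O(|v|^k)$ for $k=2,3$ and $0\le t\le1$. By Taylor's formula,
\begin{align}
F(\rr(X,v))&=F(X)+F'(X)v+O(|v|^2),\label{eq:taylor2}\\
F(\rr(X,v))&=F(X)+F'(X)v+\tfrac12G(X;v^{[2]})+O(|v|^3).\label{eq:taylor3}
\end{align}

\section{The projected residual}\label{sec:residual}
\begin{lemma}\label{lem:residual}
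Let $C$ and $F$ be of class $C^1$, let $\Pi$ be continuous, and let $X_*$ be a nondegenerate solution. There is $c>0$ such that, for all $X,Y\in\cM$ near $X_*$,
\begin{align}
|w|&\le c\,|\Pi(X)F'(X)w|\qquad\text{for }w\in T_X,\label{eq:linear}\\
|Y-X_*|&\le c\,|\Pi(X)F(Y)|.\label{eq:residual}
\end{align}
\end{lemma}

\begin{proof}
For $X\in\cM$ and $Z\in\EE$ near $X_*$, consider the linear map
\[
J(X,Z)=\begin{bmatrix}\Pi(X)F'(Z)\\ C'(Z)\end{bmatrix}:\EE\to W\times\EL .
\]
By nondegeneracy $J_*=J(X_*,X_*)$ is injective, so there is $c>0$ with $2|w|\le c|J_*w|$ for all $w\in\EE$. By the triangle inequality,
\begin{equation}\label{eq:open}
|w|\le c\,|Aw|\qquad\text{whenever }\|A-J_*\|\le 1/c.
\end{equation}
By continuity, $\|J(X,Z)-J_*\|\le1/c$ for $X$ and $Z$ in a small ball around $X_*$. Taking $A=J(X,X)$ gives \eqref{eq:linear}, because $C'(X)w=0$ for $w\in T_X$. The average $A=\int_0^1J(X,X_*+t(Y-X_*))\,dt$ is also within $1/c$ of $J_*$, and
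\[
A(Y-X_*)=\begin{bmatrix}\Pi(X)(F(Y)-F(X_*))\\ C(Y)-C(X_*)\end{bmatrix}
=\begin{bmatrix}\Pi(X)F(Y)\\ 0\end{bmatrix}.
\]
So \eqref{eq:open} with $w=Y-X_*$ gives \eqref{eq:residual}.
\end{proof}

\section{Convergence of the Rayleigh and Rayleigh--Chebyshev iterations}\label{sec:main}
\begin{theorem}[Local convergence, {\cite[Theorem 4.1]{Nguyen}}]\label{thm:main}
Let $C$, $F$, $\Pi$ be smooth and as in Section \ref{subsec:setup}. Let $X_*$ be a nondegenerate solution and $\rr$ a retraction around it. For $X\in\cM$ with $e=|X-X_*|$ small, the steps \eqref{eq:newton} and \eqref{eq:cheb} are defined, and:

1) $|X^N-X_*|=O(e^2)$.

2) If $\Pi(X_*)G(X_*;u^{[2]})=0$ for all $u\in T_{X_*}$, then $|X^N-X_*|=O(e^3)$.

3) $|X^{RC}-X_*|=O(e^3)$.

\noindent From every $X_0\in\cM$ close enough to $X_*$, both iterations are defined at all steps and converge to $X_*$ with these orders.
\end{theorem}

\begin{proof}
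By \eqref{eq:linear}, the map $\Pi(X)F'(X):T_X\to W_X$ is injective, hence bijective since both spaces have dimension $d$, and $\|F^\natural(X)\|\le c\|\Pi(X)\|$. As $F(X)=O(e)$, we get
\[
\eta=O(e),\qquad \tau=O(e^2).
\]
Thus $X^N$ and $X^{RC}$ are defined for small $e$ and tend to $X_*$ as $e\to0$. By \eqref{eq:residual}, it suffices to prove the three estimates for $\Pi(X)F(X^N)$ and $\Pi(X)F(X^{RC})$. Write $\Pi=\Pi(X)$. By \eqref{eq:natural},
\begin{equation}\label{eq:cancel}
\Pi\bigl(F(X)+F'(X)\eta\bigr)=0,\qquad \Pi F'(X)\tau=\Pi G(X;\eta^{[2]}).
\end{equation}

For 1), equations \eqref{eq:taylor2} and \eqref{eq:cancel} give $\Pi F(X^N)=O(e^2)$.

For 2), equations \eqref{eq:taylor3} and \eqref{eq:cancel} give
\begin{equation}\label{eq:newtonres}
\Pi F(X^N)=\tfrac12\Pi G(X;\eta^{[2]})+O(e^3).
\end{equation}
Let $P(X)=I-C'(X)^\ft(C'(X)C'(X)^\ft)^{-1}C'(X)$ be the orthogonal projection onto $T_X$. The coefficients of the quadratic map $w\mapsto\Pi(X)G(X;(P(X)w)^{[2]})$ on $\EE$ are $C^1$ functions of $X$. They vanish at $X_*$ by hypothesis, so they are $O(e)$. Taking $w=\eta=P(X)\eta$ shows that \eqref{eq:newtonres} is $O(e^3)$.

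For 3), equations \eqref{eq:taylor3} and \eqref{eq:cancel} and the bilinearity of $G$ give
\begin{align*}
\Pi F(X^{RC})&=\tfrac12\Pi\bigl\{G(X;(\eta-\tfrac12\tau)^{[2]})-G(X;\eta^{[2]})\bigr\}+O(e^3)\\
&=O(|\eta||\tau|+|\tau|^2+e^3)=O(e^3).
\end{align*}

Finally, by 1) and 3), each step at least halves the error on a small enough ball around $X_*$. The iterates therefore stay in that ball and converge to $X_*$.
\end{proof}

\begin{remark}\label{rem:strength}
In \cite{Nguyen} the initial point lies in a cap $\{\rr(X_*,v)\mid v\in T_{X_*},\ |v|<\rho\}$. By continuity, a small cap is contained in our ball. The hypothesis $\Pi F=F$ made there was not needed. Taking $\EL=\{0\}$ gives the unconstrained result \cite[Theorem 3.1]{Nguyen}. Part 1) uses only Lemma \ref{lem:residual} and \eqref{eq:taylor2}, so it holds when $F$ and $\rr$ are of class $C^2$ and $\Pi$ is merely continuous.
\end{remark}

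\subsection{Equations with multipliers}
We return to \eqref{eq:system}, with $W=\EE$ and $F(X)=L(X,\cR(X))$. Below, $L$ and its partial derivatives are evaluated at $(X,\cR(X))$, and $\Pi$ and $C'$ at $X\in\cM$. The generalized Rayleigh quotient $\cR$ and the projection $\Pi$ are required to satisfy
\begin{equation}\label{eq:rayleigh}
\Pi L=L,\qquad \Pi L_\lambda=0.
\end{equation}
Nguyen obtains such a pair from a left inverse $L_\lambda^-$ of $L_\lambda$, by solving $L_\lambda^-L=0$ for $\lambda=\cR(X)$ and setting $\Pi=I-L_\lambda L_\lambda^-$. For $v\in T_X$, put
\[
G_L(X;v^{[2]})=L_{XX}v^{[2]}+2L_{X\lambda}[v,\cR'(X)v]+L_{\lambda\lambda}(\cR'(X)v)^{[2]}+L_X\rr_{vv}(X,0;v^{[2]}).
\]

\begin{theorem}[{\cite[Theorem 4.2]{Nguyen}}]\label{thm:rqi}
Let $L$, $\cR$, $C$, $\Pi$, $\rr$ be smooth and assume \eqref{eq:rayleigh}. For $v\in T_X$,
\begin{equation}\label{eq:same}
\Pi F'(X)v=\Pi L_Xv,\qquad \Pi G(X;v^{[2]})=\Pi G_L(X;v^{[2]}).
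\end{equation}
Hence Theorem \ref{thm:main} holds with $L_X$ and $G_L$ in place of $F'$ and $G$, and the increments $\eta,\tau\in T_X$ are determined by
\begin{equation}\label{eq:newtonform}
\Pi L_X\eta=-L,\qquad \Pi L_X\tau=\Pi G_L(X;\eta^{[2]}).
\end{equation}
If $L_X$ and $C'L_X^{-1}L_\lambda$ are invertible, they are given by the Schur form
\begin{gather*}
\eta=-\cS L_X^{-1}L,\qquad \tau=\cS L_X^{-1}G_L(X;\eta^{[2]}),\\
\cS=I-L_X^{-1}L_\lambda(C'L_X^{-1}L_\lambda)^{-1}C'.
\end{gather*}
\end{theorem}

\begin{proof}
Let $\mu(t)=\cR(\rr(X,tv))$, so that $f(t)=L(\rr(X,tv),\mu(t))$ in \eqref{eq:curve} and $\dot\mu(0)=\cR'(X)v$. Differentiating at $t=0$,
\[
F'(X)v=L_Xv+L_\lambda\dot\mu(0),\qquad G(X;v^{[2]})=G_L(X;v^{[2]})+L_\lambda\ddot\mu(0).
\]
Since $\Pi L_\lambda=0$, this proves \eqref{eq:same}. With $\Pi L=L$, equation \eqref{eq:cancel} becomes \eqref{eq:newtonform}.

For the Schur form, let $\omega\in\EE$ and $w=\cS L_X^{-1}\omega$. Then $w\in T_X$ because $C'\cS=0$. Also $L_Xw-\omega\in\Imag L_\lambda$, so $\Pi L_Xw=\Pi\omega$. Thus $\Pi L_X:T_X\to W_X$ is onto, hence bijective, and $F^\natural(X)=\cS L_X^{-1}$.
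\end{proof}

\section{Applications}\label{sec:applications}
\subsection{Necessity of the criterion}
The projected residual also bounds the error from below. This gives a converse to 2), proved in Appendix \ref{app:converse}.

\begin{proposition}\label{prop:converse}
In the setting of Theorem \ref{thm:main}, suppose $|X^N-X_*|=O(|X-X_*|^3)$ for $X\in\cM$ near $X_*$. Then $\Pi(X_*)G(X_*;u^{[2]})=0$ for all $u\in T_{X_*}$.
\end{proposition}

The statement concerns the estimate on a whole neighborhood. It does not exclude faster convergence from special initial points when the criterion fails.

\subsection{Eigenvectors}
For a real square matrix $A$, take
\begin{gather*}
L=AX-\lambda X,\qquad C=\tfrac12(X^\ft X-1),\qquad \cR(X)=X^\ft AX,\\
\Pi=I-XX^\ft,\qquad \rr(X,v)=\frac{X+v}{|X+v|}.
\end{gather*}
Where the Schur form applies, $X+\eta$ is a multiple of $(A-\cR(X)I)^{-1}X$, so $X^N$ is the classical RQI step up to sign. Let $X_*$ be a unit eigenvector for an algebraically simple real eigenvalue $\lambda_*$. The matrix $A-\lambda_*I$ is block triangular with respect to $\mathbb{R}X_*\oplus T_{X_*}$, and its block on $T_{X_*}$ is invertible. Hence $X_*$ is nondegenerate. From $\rr_{vv}(X,0;u^{[2]})=-|u|^2X$ and $\cR'(X)u=u^\ft(A+A^\ft)X$ we find
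\[
\Pi(X_*)G_L(X_*;u^{[2]})=-2(u^\ft A^\ft X_*)\,u\qquad\text{for }u\perp X_*.
\]
The cubic estimate therefore holds exactly when $X_*$ is also an eigenvector of $A^\ft$, as it is for normal $A$. This agrees with the classical theory, see \cite{Parlett}.

\section{Concluding remarks}
By Lemma \ref{lem:residual}, a small increment $v$ produces an error no larger than a constant times the defect in the equation $\Pi(X)F(\rr(X,v))=0$. For fixed $X$ this is an equation between the vector spaces $T_X$ and $W_X$, and $\eta$ and $\eta-\frac12\tau$ are its ordinary Newton and Chebyshev increments at $v=0$. This explains why the Hessian of the retraction enters the Chebyshev term while the derivatives of the projection do not.

\appendix
\section{Proof of Proposition \ref{prop:converse}}\label{app:converse}
Fix $u\in T_{X_*}$ and let $X=\rr(X_*,tu)$ for small $t>0$, so that $e=O(t)$. We have $F(X)=tF'(X_*)u+O(t^2)$ by \eqref{eq:taylor2}, and $P(X)u=u+O(t)$. The vector $w=\eta+tP(X)u$ lies in $T_X$, and by \eqref{eq:cancel},
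\[
\Pi(X)F'(X)w=\Pi(X)\bigl(-F(X)+tF'(X)P(X)u\bigr)=O(t^2).
\]
By \eqref{eq:linear} we get $w=O(t^2)$, that is, $\eta=-tu+O(t^2)$. Equation \eqref{eq:newtonres} was derived without the hypothesis of 2), and it now gives
\[
\Pi(X)F(X^N)=\tfrac12t^2\,\Pi(X_*)G(X_*;u^{[2]})+O(t^3).
\]
Since $F(X_*)=0$, the left side is $O(|X^N-X_*|)$, which is $O(t^3)$ by assumption. Divide by $t^2$ and let $t\to0$. \qed

\end{document}
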